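\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Coin}{\texttt{Coin}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Cubic Robustness of Heavy Hitters Sketches\\ to Adaptive Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear sketch for $\ell_2$-heavy hitters uses a few linear measurements of $v\in\R^n$ to produce a list of keys that contains every $i$ with $v[i]^2\ge\|v\|_2^2/k$. When the inputs are adaptive and unrestricted, known sketches handle a number of inputs that is at most quadratic in the number of measurements. For norm estimation, this limit is inherent. We show that for listing heavy hitters the true limit is \emph{cubic}. We construct a sketch with $\Otilde(k+(k^2m)^{1/3})$ real measurements, and a stateful estimator that is correct on $m$ arbitrary adaptive inputs using lists of $O(k^{5/3}m^{1/3})$ keys. An attack shows that this size is optimal up to logarithmic factors, over all linear sketches, estimators and list sizes $L$, when $k\ge2$ and $n\ge50(L+km)$. For constant $k$ and $L\ge37k$ we obtain the whole trade-off: $d$ measurements support $\widetilde\Theta(d^2\min\{L,d\})$ adaptive inputs.
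\end{abstract}

\section{Introduction}

A sketching matrix is usually drawn once and then kept, because sketches can be added and subtracted only when they share a matrix. Every answer computed from a sketch reveals something about that matrix. If later inputs depend on earlier answers, the classical guarantees stop applying, and we need to know how long the matrix remains usable.

We consider this question for $\ell_2$-heavy hitters, the task for which \texttt{CountSketch} was designed~\cite{CCF}. A secret matrix $A\in\R^{d\times n}$ is sampled, and then in each round $t\in[m]$:
\begin{itemize}
\item An \texttt{Analyst}, who has seen all earlier outputs, picks $v_t\in\R^n$.
\item An estimator receives $Av_t$ and outputs at most $L$ keys. They must include every $i$ with $v_t[i]^2\ge\|v_t\|_2^2/k$.
\end{itemize}
The generic method of Hassidim et al.~\cite{HKMMS}, which protects the randomness of a sketch with differential privacy, solves this with $d=\Otilde(k^{1.5}\sqrt m)$. Cohen, Lyu, Nelson, Sarl\'os, Shechner and Stemmer~\cite{CLNSSS} reduced the size to $\Otilde(k\sqrt m)$, with $L=O(k)$, and gave a quadratic attack on their own estimator.

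Subsequent work suggests that quadratic robustness is the end of the road. Cohen et al.~\cite{CNSS} showed that quadratically many queries produce an input whose \texttt{CountSketch} is heavily biased, for any correct estimator that rarely reports keys of value zero. For norm estimation, Hardt and Woodruff~\cite{HW} had broken every linear sketch with polynomially many queries. After progress in~\cite{ACS}, Cohen and Stemmer~\cite{CS} brought this number down to $\Otilde(d^2)$, against arbitrary stateful estimators. Heaviness is measured relative to the norm, so it is hard to see how an estimator could keep finding heavy keys once it can no longer estimate norms.

\begin{question}
Can a linear sketch keep listing all heavy hitters for more than quadratically many adaptive inputs? If so, for how many?
\end{question}

\subsection{Our Contributions}

The size of a sketch is its number of rows, and $\Otilde$ and $\widetilde\Theta$ hide powers of $\log(mn)$.

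\begin{enumerate}
\item For every $L\ge37k$ we construct a sketch of size
\[
\Otilde\Big(k+(k^2m)^{1/3}+k\sqrt{km/L}\Big)
\]
whose $m$ outputs are all correct with probability $9/10$ (Theorem~\ref{thm:upper}). There is no assumption on the inputs or their norms. With $L=37k$ the size is $\Otilde(k\sqrt m)$, as in~\cite{CLNSSS}. With $L\ge37k^{5/3}m^{1/3}$ it is $\Otilde(k+(k^2m)^{1/3})$.

\item We show that for $k\ge2$ and $n\ge50(L+km)$, every linear sketch, with any estimator, needs size
\[
\Omega\Big(k+(k^2m/\log^2n)^{1/3}+k\sqrt{m/L}\Big)
\]
to succeed with probability $1/2$ (Theorem~\ref{thm:lower}). The middle term does not depend on $L$. It holds even if the estimator may list one percent of all the keys.

\item In this range of $n$, the optimal size for lists of $L\ge37k^{5/3}m^{1/3}$ keys is therefore $\widetilde\Theta(k+(k^2m)^{1/3})$. For constant $k\ge2$ the bounds match for all $L\ge37k$, and the number of supported inputs is $\widetilde\Theta(d^2\min\{L,d\})$. Robustness grows linearly with the list size until the list is as long as the sketch, and then it stops growing.
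\end{enumerate}

\subsubsection{Our new robust sketch using a memory of its errors}

The privacy-based constructions keep the \texttt{Analyst} from finding even one bad input. Beyond the quadratic regime we give up on this. We let the \texttt{Analyst} find bad inputs, and make it pay separately for each one.

Informally, consider a Gaussian matrix with $b$ rows. A noisy decision to report a key reveals about $k/b$ bits on the matrix, so $m$ rounds reveal $I\approx mk^2/b$ bits. It takes about $b$ bits to find a direction whose length the matrix distorts, and about $b/k$ bits to make the matrix misjudge a key. We prove that these costs add up. The damage is then confined to a subspace of dimension $I/b$ and a set of $Ik/b$ keys.

Our estimator remembers the damaged subspace and works modulo it. It also puts damaged keys on a \emph{watch list}, which is included in every output. Ignoring a subspace would be fatal for norm estimation. It is affordable here, because only $O(kr)$ keys can be heavy, or close to heavy, in the vectors of an $r$-dimensional subspace. The matrix is exhausted when the damaged subspace reaches dimension about $b$, that is, at $m\approx b^3/k^2$. Two difficulties stand in the way of this plan.

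\paragraph{First challenge.} The leakage bound must hold after the \texttt{Analyst} has learned many bits about every row. By then the matrix can look far from Gaussian, and the regressions that we solve can be badly conditioned. We use only statistics that are invariant under rotations of the sketch space. Whatever the \texttt{Analyst} knows, deleting one row then amounts to deleting a uniformly random direction, and this changes our statistics by $O(1/b)$. Leave-one-out stability, in the sense of Feldman and Steinke~\cite{FS}, turns this into a bound on mutual information.

\paragraph{Second challenge.} The estimator does not know which keys it has missed. We use logarithmically many independent matrices with slightly increasing thresholds, each testing only the keys that the earlier ones did not report. A report at a later level is evidence of an error, and the key goes on the watch list. A level leaks in proportion to its reports and errs in proportion to its leakage. The expected number of errors therefore falls geometrically, and the last level most likely makes none.

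Hierarchies in which sketches check one another are due to Gribelyuk et al.~\cite{GLWYZ,GLLMWYZ}. Paying only for positive answers is the principle of the sparse vector technique, used in~\cite{CLNSSS} and extended in~\cite{CL}.

\subsubsection{Our attack on arbitrary linear sketches}

The attacks of~\cite{CLNSSS,CNSS} target a fixed key. They fail against a long list, since the estimator can always include that key. Our attack plants each key only once. It builds a distribution of noise vectors $Z\xi$, with $\xi$ Gaussian, that are short but have large sketches in every direction. Whenever a planted key is reported, the attack adds a small multiple of $\xi$ to that key's row of $Z$. Correct answers force $\log\det(AZZ^\top A^\top)$ to rise steadily, and it can rise by only $O(d\log n)$. We take from earlier attacks~\cite{HW,CNSS,ACS,CS} the fact that correct answers must correlate with the noise in the query.

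\subsubsection{Alternatives and limitations}

Longer input sequences were known to be possible under restrictions on how often a key is nearly heavy~\cite{CLNSSS} or, for cardinality sketches, on how often it appears~\cite{CSS}. In the streaming model there are robust heavy hitters algorithms that draw fresh randomness as the stream proceeds~\cite{GLWYZ}. These are not fixed linear sketches. For a fixed matrix, the size $\Otilde(\sqrt m/\varepsilon+1/\varepsilon^2)$ of~\cite{GLLMWYZ} for norm estimation has the optimal dependence on the accuracy $\varepsilon$, and necessarily keeps the factor $\sqrt m$.

Our construction has costs that the one in~\cite{CLNSSS} avoids. It uses real arithmetic and a dense random matrix, whose storage we do not count. The estimator keeps $O(d^2)$ numbers besides the watch list, and it reports no values. We measure heaviness against the full norm. The stronger tail guarantee of~\cite{CLNSSS} costs a further factor polynomial in $k$ and $\log n$ (Corollary~\ref{cor:tail}). Finally, for short lists and large $k$, our two bounds differ by up to a factor $\sqrt k$.

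\section{Preliminaries}

We write $e_i$ for the unit vector of key $i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The orthogonal projection on a subspace $U$ is $P_U$. A \emph{Gaussian} vector or matrix has i.i.d.\ $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{definition}[heavy hitter]
Let $k\le n$ be a positive integer. A key $i$ is a heavy hitter of $v\ne0$ if $v[i]^2\ge\|v\|^2/k$. The zero vector has no heavy hitters.
\end{definition}

\begin{definition}[robust sketch]
A linear sketch of size $d$ is a distribution over matrices $A\in\R^{d\times n}$ together with an estimator. The estimator knows $A$ and may use memory and private randomness. The sketch is \emph{$(m,L)$-robust with probability $p$} if, against every \texttt{Analyst}, with probability at least $p$ each of the $m$ outputs has at most $L$ keys and contains all heavy hitters of its input.
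\end{definition}

\subsection{Gaussian estimates}

We use the following standard facts. See~\cite{Ver} for the first three. Here $g$ is a Gaussian vector and $t>0$.
\begin{itemize}
\item If $f$ is $\lambda$-Lipschitz, then $\Pr[f(g)>\E f(g)+t]\le e^{-t^2/2\lambda^2}$.
\item (Hanson--Wright) For a square matrix $H$,
\[
\Pr\big[|g^\top Hg-\operatorname{tr}H|>t\big]\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\big).
\]
\item A $b\times s$ Gaussian matrix has norm above $\sqrt b+\sqrt s+t$ with probability at most $e^{-t^2/2}$.
\item A $d\times r$ Gaussian matrix $G$ with $r>d+1$ has $\E(GG^\top)^{-1}=I/(r-d-1)$.
\end{itemize}

\section{Residual Estimators}\label{sec:residual}

Let $U\subset\R^n$ be a subspace. For $v\notin U$, let $v_U=(v-P_Uv)/\dist(v,U)$ be the normalized residual of $v$. For a $b\times n$ matrix $G$, let $\Pi$ be the orthogonal projection of $\R^b$ on $(GU)^\perp$. We estimate $\dist(v,U)$ and $v_U[i]$ by
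\[
N_G(U,v)=\frac{\|\Pi Gv\|}{\sqrt b},\qquad
S_G(U,v,i)=\frac{\ip{Ge_i}{\Pi Gv}}{\sqrt b\,\|\Pi Gv\|}.
\]
Both can be computed from $G$, from $Gv$, and from the sketches of a spanning set of $U$. Both are unchanged when $G$ is multiplied on the left by an orthogonal matrix. The \emph{distortion} of $G$ on the pair $(U,v)$ is
\[
\Delta_G(U,v)=\Big|\ln\frac{N_G(U,v)}{\dist(v,U)}\Big|.
\]

In this section all vectors and subspaces are fixed, and $G$ is Gaussian. The two lemmas say that the probability of many errors is exponentially small in their number.

\begin{lemma}[distorted directions]\label{lem:directions}
Let $0<\delta\le1/100$, and let $u_1,\dots,u_r$ be linearly independent, with $r-1\le\delta b$. The events $\Delta_G(\operatorname{span}(u_1,\dots,u_{s-1}),u_s)>2\delta$, for $s\in[r]$, are independent, and each has probability at most $2e^{-c\delta^2b}$.
\end{lemma}
\begin{proof}
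Gram--Schmidt does not change the events, so assume that the $u_s$ are orthonormal. The vectors $Gu_s$ are then independent. Given the earlier ones, $\|\Pi Gu_s\|^2$ is a $\chi^2$ variable with $b-s+1\ge(1-\delta)b$ degrees of freedom. Distortion above $2\delta$ requires it to differ from its mean by a fraction at least $2\delta$.
\end{proof}

\begin{definition}[misjudged key]\label{def:mis}
For an accuracy $\eta\in(0,1)$, the matrix $G$ \emph{misjudges} key $i$ on the pair $(U,v)$ if
\[
\|\Pi Gv_U\|\le2\sqrt b\qquad\text{and}\qquad
\big|\ip{Ge_i}{\Pi Gv_U}-(b-\dim U)\,v_U[i]\big|>\eta b .
\]
\end{definition}

\begin{lemma}[misjudged keys]\label{lem:keys}
Fix at most $m$ pairs $(U,v)$ whose subspaces all lie in one subspace $U^*$ of dimension $r\le b/2$. Suppose that $\eta^2b\ge C\ln(2mn)$. For every integer $K\ge\max\{1,10^4r/\eta^2\}$, the probability that at least $K$ distinct keys are each misjudged on some pair is at most $e^{-c\eta^2bK}$.
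\end{lemma}

The proof is in Appendix~\ref{app:keys}. The vectors in the pairs are arbitrary. They may coincide, and they may have mass on the misjudged keys.

\section{The Robust Estimator}

Our sketch stacks $J+1$ independent Gaussian matrices $G_0,G_1,\dots,G_J\in\R^{b\times n}$. We call $G_0$ the \emph{referee} and associate $G_j$ with \emph{level} $j$. The parameters are
\begin{gather*}
J=\lceil\log_2(mn)\rceil+20,\qquad
\delta=\frac1{50J},\qquad
\eta=\frac{\delta}{\sqrt k},\qquad
\sigma=\frac{\eta}{20J},\qquad
\tau_j=\frac1{\sqrt k}-25\eta(J+1-j),\\
b=\Big\lceil C_0J^5\big(k+(k^2m)^{1/3}+k\sqrt{km/L}\big)\Big\rceil,\qquad
R=\lfloor c_0\delta^2b/J\rfloor .
\end{gather*}
We first choose the constant $c_0$ small and then $C_0$ large. Note that $\tau_1=1/(2\sqrt k)$ and $\tau_{J+1}=1/\sqrt k$. The call $\Coin(z)$ uses fresh randomness and returns true with probability $1/(1+e^{-z/\sigma})$.

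\begin{algorithm2e}[h]
\caption{Robust heavy hitters estimator}\label{alg:main}
\DontPrintSemicolon
$W\gets\emptyset$ \tcp*{watch list}
$U_1,\dots,U_J\gets\{0\}$ \tcp*{remembered subspaces}
\ForEach{input $v$, given by $G_0v,\dots,G_Jv$}{
 \For{$j=J,\dots,1$}{
  \If{$v\notin U_j$ {\bf and} $\Coin\big(|\ln N_{G_j}(U_j,v)-\ln N_{G_0}(U_j,v)|-5\delta\big)$}{
   Add $v$ to the spanning sets of $U_1,\dots,U_j$ \tcp*{alarm at level $j$}
   \lIf{there have been $R$ alarms in total}{halt}
  }
 }
 $\texttt K\gets W$\;
 \For{$j=1,\dots,J$ such that $v\notin U_j$}{
  \ForEach{$i\in[n]\setminus\texttt K$}{
   \If{$\Coin\big(|S_{G_j}(U_j,v,i)|-\tau_j\big)$}{
    Add $i$ to $\texttt K$ \tcp*{report at level $j$}
    \lIf{$j\ge2$}{add $i$ to $W$}
   }
  }
 }
 Output $\texttt K$\;
}
\end{algorithm2e}

The subspaces are nested, $U_1\supseteq\dots\supseteq U_J$, and have dimension at most $R\le\delta b$. Level $j$ is \emph{active} in a round if $v\notin U_j$ after the first loop.

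The estimator stores a subspace through the sketches of its spanning inputs, and it tests $v\in U_j$ by testing $N_{G_j}(U_j,v)=0$. This test is almost surely exact. Indeed, once the coins of the \texttt{Analyst} are fixed, only finitely many pairs $(U,v)$ can occur, and almost surely every block is injective on each space $U+\R v$.

\begin{theorem}\label{thm:upper}
Let $n\ge k\ge1$, $m\ge1$ and $L\ge37k$. With Algorithm~\ref{alg:main}, the sketch above is $(m,L)$-robust with probability $9/10$. Its size is
\[
d=(J+1)b=O\Big(\log^6(2mn)\cdot\big(k+(k^2m)^{1/3}+k\sqrt{km/L}\big)\Big).
\]
\end{theorem}

Let $v_{\mathsf{tail}[k]}$ denote $v$ with its $k$ entries of largest magnitude set to zero.

\begin{corollary}[tail guarantee]\label{cor:tail}
There is a linear sketch with size and list size $\Otilde(k^{O(1)}m^{1/3})$ that, with probability $9/10$, lists every key with $v[i]^2>\|v_{\mathsf{tail}[k]}\|^2/k$ in each of $m$ adaptive inputs.
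\end{corollary}
\begin{proof}
Fix $F=O(k^2\log(2n))$ sets of keys such that, for every key $i$ and any $k$ or fewer other keys, some set contains $i$ and none of the others. Random sets of density $1/(k+1)$ have this property. Feed the $F$ restrictions of each input to one instance of Theorem~\ref{thm:upper}, with parameter $k+1$ and $mF$ rounds, and output the union of the lists. A key as in the statement is a heavy hitter of the restriction that keeps it and omits the other $k$ largest entries.
\end{proof}

\section{Proofs for the robust estimator}

\subsection{Tools from information theory}

We pass from fixed to adaptive inputs through mutual information, following Russo and Zou~\cite{RZ}. The next lemma is the Donsker--Varadhan inequality, applied to the joint law of $(G,T)$ and the product of its marginals.

\begin{lemma}[transfer]\label{lem:transfer}
Let $G,T$ be jointly distributed and let $\lambda>0$. If $\E_G\,e^{\lambda X(G,t)}\le1+\epsilon$ for every fixed $t$, then $\E X(G,T)\le(I(G;T)+\epsilon)/\lambda$.
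\end{lemma}

We also use the leave-one-out bound of~\cite{FS}. Suppose that $G$ has independent rows $g_1,\dots,g_b$, and let $G^{-l}$ omit row $l$. Let $\mathsf P_G$ be the law of $T$ given $G$, and let $\mathsf Q_{G^{-l}}$ be any law that depends only on $G^{-l}$. Then
\begin{equation}\label{eq:loo}
I(G;T)\le\sum_{l}I(g_l;T\mid G^{-l})\le\sum_{l}\E\,\mathrm{KL}(\mathsf P_G\,\|\,\mathsf Q_{G^{-l}}).
\end{equation}

\subsection{Proof overview of Theorem~\ref{thm:upper}}

Section~\ref{sec:leak} bounds the information revealed about a level by its number of reports and alarms. Section~\ref{sec:good} shows that alarms, reports above the first level, and missed heavy hitters can all be charged to errors. Section~\ref{sec:count} bounds the errors by the information, and solves the resulting recurrence.

\subsection{Leakage of a level}\label{sec:leak}

A \emph{test} of $G$ is a call $\Coin(h(f))$, where $h:\R\to\R$ is $1$-Lipschitz and $f$ is either $\ln N_G(U,v)$ or $S_G(U,v,i)$, with $\dim U\le b/2$ and $v\notin U$.

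\begin{lemma}[leakage]\label{lem:leak}
Let $G\in\R^{b\times n}$ be Gaussian, with $\sigma\le1$ and $b\sigma\ge C\ln(2n)$. Suppose that a procedure accesses $G$ only through at most $M$ adaptively chosen tests. Let $T$ consist of its own randomness, which is independent of $G$, and the test outcomes. If the expected number of true outcomes is $y$, then
\[
I(G;T)\le\frac{C\,(y+Me^{-cb\sigma})}{b\sigma^2}.
\]
\end{lemma}
\begin{proof}
Fix the randomness of the procedure. In~\eqref{eq:loo}, let $\mathsf Q_{G^{-l}}$ be the law of the outcomes when the statistics are computed without row $l$, still normalized by $\sqrt b$. By the chain rule, the divergence is a sum over the tests of the expected divergence between two coins, where the earlier outcomes come from the real execution. Fix one test, with statistic $f$, and let $f'$ be the statistic without row $l$.

\emph{The effect of deleting a row.} Let $\epsilon_l$ be the $l$th unit vector of $\R^b$, and let $w=\Pi\epsilon_l/\|\Pi\epsilon_l\|$. Deleting row $l$ replaces $\Pi$ by the projection on $(GU+\R\epsilon_l)^\perp$, which is $\Pi-ww^\top$. Let $p$ and $q$ be the inner products of $w$ with the unit vectors along $\Pi Gv$ and $\Pi Ge_i$, with $q=0$ if there is no key or $\Pi Ge_i=0$. For the two statistics we get, respectively,
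\[
f'=f+\tfrac12\ln(1-p^2),\qquad
f'=\frac{f-pq\,\|\Pi Ge_i\|/\sqrt b}{\sqrt{1-p^2}} .
\]
Put $\omega=\max_i\|Ge_i\|/\sqrt b$. In the second case $|f|\le\omega$. In both cases, therefore,
\[
|f-f'|\le(1+\omega)X,\qquad\text{where } X=\frac{p^2+|pq|}{1-p^2}.
\]

\emph{The deleted direction is uniform.} The probability of the earlier outcomes depends on $G$ only through $G^\top G$. So replacing $G$ by $OG$, for an independent uniformly random orthogonal $O$, preserves the joint law of the matrix and these outcomes. It leaves $f$ and $\omega$ unchanged, and it has the same effect on $(p,q)$ as replacing $\epsilon_l$ by $O^\top\epsilon_l$. Hence, given $G^\top G$ and the earlier outcomes, $p$ and $q$ are one-dimensional projections of a uniform unit vector in dimension at least $b/2$. Under this conditioning, the standard moment and tail bounds on the sphere give
\[
\E X^4\le C/b^4,\qquad \Pr[X>\sigma/3]\le Ce^{-cb\sigma}.
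\]
The marginal law of $G$ is Gaussian, so also $\E\omega^4\le C$ and $\Pr[\omega>2]\le ne^{-b/2}$.

\emph{The divergence of the coins.} Let $\psi(z)=\ln(1+e^z)$ and $z=h(f)/\sigma$. The real coin is true with probability $\pi=\psi'(z)$. The other coin is true with probability $\psi'(z+u)$, where $|u|\le(1+\omega)X/\sigma$. Their divergence is $\psi(z+u)-\psi(z)-u\psi'(z)$. Since $\psi''(z+s)\le\min\{1,\pi e^{|s|}\}$, it is at most $u^2$, and it is at most $2\pi u^2$ when $|u|\le1$. Thus it is at most
\[
\frac{18\pi X^2}{\sigma^2}+\frac{(1+\omega)^2X^2}{\sigma^2}\,\mathbf 1\{\omega>2\text{ or }X>\sigma/3\}.
\]
The probability $\pi$ is determined by $G^\top G$ and the earlier outcomes. Using Cauchy--Schwarz on the second term, the expectation is at most $C(\E\pi+e^{-cb\sigma})/(b\sigma)^2$. Summing over the tests and the $b$ rows proves the lemma.
\end{proof}

\subsection{Correctness in a good execution}\label{sec:good}

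We call an execution \emph{good} if:
\begin{enumerate}
\item[(a)] every call $\Coin(z)$ with $|z|\ge\eta$ returns true exactly when $z>0$;
\item[(b)] every set of at most $37k$ columns of $G_1$ has operator norm at most $2\sqrt b$;
\item[(c)] $\Delta_{G_0}(U,v)\le2\delta$ whenever the referee is consulted on a pair $(U,v)$.
\end{enumerate}

\begin{lemma}\label{lem:goodprob}
The execution is good with probability at least $1-2^{-20J}$.
\end{lemma}
\begin{proof}
There are at most $mJ(n+1)\le2^{2J}$ coins, and each violates (a) with probability at most $e^{-20J}$. Condition (b) fails with probability at most $n^{37k}e^{-b/8}$.

For (c) we count computation paths, as in~\cite{BJWY}. Fix the coins of the \texttt{Analyst}, the matrices $G_1,\dots,G_J$, and the randomness of the key tests. The execution is then determined by the rounds and levels of its at most $R$ alarms. So the referee is consulted only on pairs from a collection of size $(mJ+1)^{R+1}$ that does not depend on $G_0$. By Lemma~\ref{lem:directions}, (c) fails with probability at most $2^{2J(R+1)}\cdot2e^{-c\delta^2b}$. Our choice of $c_0$ and $C_0$ gives the claim.
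\end{proof}

\begin{definition}[exceptional keys]
Let $U_j^*$ be the final value of $U_j$. A key $i$ is \emph{exceptional for level $j$} if $\|P_{U_j^*}e_i\|>\eta$, or if $G_j$ misjudges it on the pair $(U_j,v)$ of some round in which level $j$ is active.
\end{definition}

Since $\sum_i\|P_{U_j^*}e_i\|^2=\dim U_j^*$, at most $\eta^{-2}\dim U_j^*$ keys are exceptional for the first reason.

\begin{lemma}\label{lem:good}
The following hold in a good execution.
\begin{enumerate}
\item[(i)] At every alarm at level $j$, the tested pair has $\Delta_{G_j}(U_j,v)>2\delta$.
\item[(ii)] Level $1$ reports at most $36k$ keys in each round.
\item[(iii)] A key reported at level $j\ge2$ is exceptional for level $j-1$ or for level $j$.
\item[(iv)] A heavy hitter that is missing from an output is exceptional for level $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (a) and $\eta\le\delta$, the two logarithms in the first loop differ by more than $4\delta$ when there is an alarm, and by less than $6\delta$ when there is none. With (c), this proves (i). It also shows that $\Delta_{G_j}(U_j,v)\le8\delta$ at every active level.

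By (b), the squared scores $S_{G_1}(U_1,v,i)^2$ of any $37k$ or fewer keys sum to at most $4$. A key reported at level $1$ has score above $\tau_1-\eta\ge1/(3\sqrt k)$ in magnitude. This proves (ii).

Suppose that level $j$ is active and does not misjudge $i$. Write $U=U_j$ and $S=S_{G_j}(U,v,i)$. Definition~\ref{def:mis} and the distortion bound give
\[
e^{-8\delta}\big((1-\delta)|v_U[i]|-\eta\big)\le|S|\le e^{8\delta}\big(|v_U[i]|+\eta\big).
\]
For $0\le z\le1/\sqrt k$ we have $\delta z\le\eta$, and so
\begin{equation}\label{eq:scores}
|v_U[i]|\ge z\ \Longrightarrow\ |S|\ge z-10\eta,
\qquad
|S|\ge z\ \Longrightarrow\ |v_U[i]|\ge z-9\eta .
\end{equation}

Set $U_{J+1}=\{0\}$. We claim that for $j\in[J]$, if $|v_{U_{j+1}}[i]|\ge\tau_{j+1}-10\eta$ and $i$ is not exceptional for level $j$, then $i\in\texttt K$ once level $j$ has been processed. To see this, let $u=v_{U_{j+1}}$. Since $U_{j+1}\subseteq U_j$, the vector $u-P_{U_j}u$ is a positive multiple of $v-P_{U_j}v$. Its norm is at most $1$, and its $i$th entry has magnitude at least $|u[i]|-\|P_{U_j}e_i\|\ge\tau_{j+1}-11\eta>0$. Hence level $j$ is active and $|v_{U_j}[i]|\ge\tau_{j+1}-11\eta$. By~\eqref{eq:scores}, the score has magnitude at least $\tau_{j+1}-21\eta=\tau_j+4\eta$. By (a), the key is reported unless it is already in $\texttt K$.

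A heavy hitter satisfies the inequality in the claim for $j=J$, which proves (iv). Now let $i$ be reported at level $j+1$ and not be exceptional for it. By (a) and~\eqref{eq:scores}, $|v_{U_{j+1}}[i]|\ge\tau_{j+1}-10\eta$. The key was not in $\texttt K$ after level $j$, so it is exceptional for level $j$. This proves (iii).
\end{proof}

\subsection{Counting the errors}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For level $j$, let $\alpha_j$, $\beta_j$ and $x_j$ be the expected numbers of reports, alarms and exceptional keys in the whole execution. Put $y_j=\alpha_j+\beta_j$ and $Y_j=\sum_{j'\ge j}y_{j'}$.

View the \texttt{Analyst}, the other matrices and the rest of the algorithm as a single procedure. This procedure knows the inputs, so it can decide whether $v\in U_j$ by itself. It accesses $G_j$ through at most $m(n+1)$ tests, and its transcript $T_j$ determines all the inputs and subspaces. By Lemma~\ref{lem:leak},
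\begin{equation}\label{eq:info}
I(G_j;T_j)\le C\,(y_j+2^{-20J})/(b\sigma^2).
\end{equation}

\emph{Alarms.} Consider the inputs that enlarge $U_j$, and let $X$ count those on which $G_j$ has distortion above $2\delta$ at that moment. For a fixed transcript and an independent matrix, Lemma~\ref{lem:directions} gives
\[
\E e^{c\delta^2bX/2}\le(1+2e^{-c\delta^2b/2})^R\le1+2^{-20J}.
\]
In a good execution, level $j$ has at most $X$ alarms. Lemmas~\ref{lem:transfer} and~\ref{lem:goodprob} and~\eqref{eq:info} yield
\begin{equation}\label{eq:alarms}
\beta_j\le\frac{Cy_j}{b^2\sigma^2\delta^2}+2^{-15J}.
\end{equation}

\emph{Exceptional keys.} Let $X'$ be the number of keys misjudged by level $j$ if this number is at least $10^4\eta^{-2}\dim U_j^*$, and let $X'=0$ otherwise. For a fixed transcript and an independent matrix, Lemma~\ref{lem:keys} gives
\[
\E e^{c\eta^2bX'/2}\le1+\sum_{K\ge1}e^{-c\eta^2bK/2}\le1+2^{-20J}.
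\]
Hence $\E X'\le Cy_j/(b^2\sigma^2\eta^2)+2^{-15J}$ in the real execution. Only alarms at levels $j$ and above enlarge $U_j$, so
\[
x_j\le\E X'+(10^4+1)\,\eta^{-2}\sum_{j'\ge j}\beta_{j'}.
\]
Set $\zeta=2^{-5J}$ and $\gamma=C_1/(b\sigma\eta\delta)^2$ for a large enough absolute constant $C_1$. Together with~\eqref{eq:alarms}, we have shown that
\begin{equation}\label{eq:two}
\beta_j\le\gamma\eta^2y_j+\zeta,\qquad x_j\le\gamma Y_j+\zeta .
\end{equation}
Here $\gamma=O(k^2J^8/b^2)$, so $3J\gamma\le1/2$ when $C_0$ is large.

\emph{The recurrence.} A key reported at a level $j\ge2$ joins $W$ and is never tested again. Lemma~\ref{lem:good}(iii) therefore gives $\alpha_j\le x_{j-1}+x_j+\zeta$. By~\eqref{eq:two}, $y_j\le3\gamma Y_{j-1}+4\zeta$ for $j\ge2$. Summing,
\begin{equation}\label{eq:rec}
Y_{j+1}\le3J\gamma\,Y_j+4J\zeta\le Y_j/2+4J\zeta .
\end{equation}
Lemma~\ref{lem:good}(ii) gives $\alpha_1\le36km+\zeta$. Substituting this, \eqref{eq:two} and~\eqref{eq:rec} in $Y_1=\alpha_1+\beta_1+Y_2$, we obtain $Y_1\le100km$.

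A good execution can fail in three ways, and we bound each by Markov's inequality.
\begin{itemize}
\item \emph{A heavy hitter is missed.} By~\eqref{eq:rec}, $Y_J\le100km\cdot2^{1-J}+8J\zeta\le10^{-3}$, and so $x_J\le10^{-3}$. By Lemma~\ref{lem:good}(iv), this bounds the probability of a miss.
\item \emph{The algorithm halts.} By~\eqref{eq:two}, the expected number of alarms is at most $100\gamma\delta^2m+J\zeta$. This is at most $R/100$, because $b^3\ge C_0^3J^{15}k^2m$.
\item \emph{An output is too long.} An output has at most $|W|+36k$ keys, and $L-36k\ge L/37$. We have $\E|W|\le Y_2\le300J\gamma km+4J\zeta$. This is at most $L/3700$, because $b^2\ge C_0^2J^{10}k^3m/L$.
\end{itemize}
With Lemma~\ref{lem:goodprob}, the total failure probability is below $1/10$.
\end{proof}

\section{Attack Strategy}

\begin{theorem}\label{thm:lower}
Let $L\ge k\ge2$, $m\ge1$ and $n\ge50(L+km)$. Every linear sketch that is $(m,L)$-robust with probability $1/2$ has size
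\[
d=\Omega\Big(k+(k^2m/\log^2n)^{1/3}+k\sqrt{m/L}\Big).
\]
\end{theorem}

The attacks need only $n,k,m,L$ and $d$. They do not depend on the estimator or on the distribution of $A$. We may assume that $d<n$, that $A$ has orthonormal rows, and that no output is longer than $L$. The \emph{history} before a round consists of $A$ and everything both parties have done so far.

\subsection{Probing the estimator}

Both attacks plant $q=\lfloor k/2\rfloor$ distinct random keys $i_1,\dots,i_q$ in each input, with amplitudes $s_1,\dots,s_q$. A fair coin decides the type of the round. In a \emph{learning round} the amplitudes are independent and uniform in $[0,1]$. A \emph{checking round} is the same, except that $s_1=1$. Let $\phi_a\in\{0,1\}$ indicate whether $i_a$ is listed. The attack stops after the first round in which a heavy hitter is missed.

Let $\chi_t$ indicate that round $t$ is played. Let $F_t(s)$ be the probability, given the history, that $i_1$ is listed in round $t$ if $s_1=s$. Both attacks will have two properties:
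\begin{enumerate}
\item[(P1)] $F_t(0)\le1/20$.
\item[(P2)] The probability that round $t$ is played, and that $i_1$ would not be a heavy hitter with $s_1=1$, is at most $1/50$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
If (P1) and (P2) hold and $m\ge100$, then $\sum_{t\le m}\E[\chi_t(F_t(1)-F_t(0))]\ge0.4m$.
\end{lemma}
\begin{proof}
Let $\epsilon_t$ be the conditional probability of a miss if round $t$ is a checking round. At most one round has a miss, so $\sum_t\E[\chi_t\epsilon_t]\le2$. Robustness gives $\E\chi_t\ge1/2$. The sum is therefore at least $0.95\cdot m/2-m/50-2\ge0.4m$.
\end{proof}

We turn this gap into a correlation by Gaussian integration by parts. Let $H:\R^r\to[0,1]$ be measurable, let $\xi\in\R^r$ be Gaussian, and let $w\in\R^r$. Then $\frac{d}{ds}\E H(\xi+sw)=\E[H(\xi+sw)\ip{\xi}{w}]$. For $s$ uniform in $[0,1]$, this gives
\begin{equation}\label{eq:stein}
\E\big[H(\xi+sw)\ip{\xi}{w}\big]=\E H(\xi+w)-\E H(\xi).
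\end{equation}

\subsection{A cubic attack for every list size}

\paragraph{Attack description.} Set $r=2d+4$, $\rho^2=10^{-5}k$ and $\lambda=\rho/(60\sqrt{mqr})$. The attacker keeps a matrix $Z\in\R^{n\times r}$. Its initial value $Z_0$ is a Gaussian matrix scaled by $\rho/\sqrt{nr}$. In each round, the attacker draws the planted keys uniformly from those never planted before, draws a Gaussian $\xi\in\R^r$, and submits
\[
v=\sum_{a=1}^qs_ae_{i_a}+Z\xi .
\]
It then updates $Z\gets Z+\lambda\big(\sum_a\theta_ae_{i_a}\big)\xi^\top$. In a learning round, $\theta_a=\phi_a$. In a checking round, the $\theta_a$ are fresh independent $N(0,60^2)$ variables. This random update will offset the second-order loss of the learning rounds.

\paragraph{The inputs are valid probes.} If $s_1=0$, then $i_1$ is uniform among at least $n-km$ keys even given the input. This proves (P1). Each row of $Z$ is updated at most once, so $\E\|Z-Z_0\|_F^2\le mqr(60\lambda)^2=\rho^2$. Hence $\E\|Z\|_F^2\le4\rho^2$ at all times. By Markov's inequality, with probability at least $49/50$ we have $\|Z\xi\|\le\sqrt k/10$ and $|(Z\xi)[i_1]|\le1/10$. With $s_1=1$, these give $\|v\|\le0.81\sqrt k$ and $v[i_1]\ge0.9$. This proves (P2).

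\paragraph{The answers correlate with the noise.} The matrix $AZ$ has rank $d$ almost surely. This is clear initially, and~\eqref{eq:ratio} below shows that it persists. Let $w_a$ be the shortest solution of $AZw_a=Ae_{i_a}$. The estimator sees $AZ(\xi+\sum_as_aw_a)$. By~\eqref{eq:stein} and the symmetry among the planted keys, in a learning round
\begin{equation}\label{eq:corr}
\E\big[\phi_a\ip{\xi}{w_a}\ \big|\ \text{history}\big]=F_t(1)-F_t(0).
\end{equation}
If we also condition on the planted keys, the left side is still a difference of two probabilities, so it is at most $1$.

\paragraph{The first term.} In the first round, $\E\|w_1\|^2=\frac{nr}{\rho^2}\cdot\frac{d/n}{r-d-1}\le2d/\rho^2$. If $d\le\rho^2/200$, then~\eqref{eq:corr} and (P1) give $\E F_1(1)\le0.15$. A single checking round then causes a miss with probability above $1/2$. Thus $d=\Omega(k)$, and by adding rows we may assume that $d\ge k$. We may also assume that $m\ge100k$, since otherwise the entire bound is $O(k)$. In particular $2\lambda q\le1$.

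\paragraph{Analysis.} We follow the potential $\Phi=\ln\det(AZZ^\top A^\top)$.

\begin{lemma}\label{lem:drift}
Given the history, round $t$ increases $\Phi$ by at least $\lambda q\,(F_t(1)-F_t(0))$ in expectation.
\end{lemma}
\begin{proof}
Condition also on the planted keys. Write $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel$ is the projection on the row space of $AZ$. This space contains every $w_a$. Let $z=\lambda\sum_a\theta_aw_a$ and $x=\ip{z}{\xi}$. The update replaces $AZ$ by $AZ(I+z\xi^\top)$. It multiplies the determinant by
\begin{equation}\label{eq:ratio}
D=\det\big(I+z\xi_\parallel^\top+\xi_\parallel z^\top+\|\xi\|^2zz^\top\big)=(1+x)^2+\|z\|^2\|\xi_\perp\|^2 .
\end{equation}
Put $u=4\lambda^2q\sum_a\|w_a\|^2$.

\emph{Learning rounds.} Let $\kappa=\|\xi_\parallel\|^2/\|\xi_\perp\|^2$. Since $x^2\le\|z\|^2\|\xi_\parallel\|^2$, we have $D\ge(1+x)^2+x^2/\kappa\ge1/(1+\kappa)$. So $\ln D\ge-\kappa$. For $x\ge-1/2$ we also have $\ln D\ge2\ln(1+x)\ge2x-2x^2$. Together these imply, for all $x$,
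\[
\ln D\ge2x-4x^2(1+\kappa).
\]
Now $x^2\le\lambda^2q\sum_a\ip{\xi}{w_a}^2$, and
\[
\E\big[\ip{\xi}{w_a}^2\kappa\big]=\|w_a\|^2\,\frac{d+2}{r-d-2}=\|w_a\|^2 .
\]
Hence $\E\ln D\ge2\E x-2u$. We also have $\E\ln D\ge-\E\kappa\ge-1\ge2\E x-2$, because $2\E x\le2\lambda q\le1$. Thus
\begin{equation}\label{eq:learn}
\E\ln D\ge2\E x-2\min\{u,1\}.
\end{equation}

\emph{Checking rounds.} Here $z$ is independent of $\xi$. Given $z\ne0$, the variable $D/\|z\|^2$ is noncentral $\chi^2$ with $d+5$ degrees of freedom and noncentrality $\|z\|^{-2}$. It is a mixture of $\chi^2_{d+5+2N}$ variables, where $N$ is Poisson with mean $\mu=\|z\|^{-2}/2$. With $h=(d+3)/2$, this gives $\E[1/D\mid z]=\mu\,\E[1/(h+N)]$. Moreover,
\[
\mu\,\E\frac1{h+N}=\E\frac{N}{h-1+N}\le1-(h-1)\,\E\frac1{h+N}.
\]
So $\E[1/D\mid z]\le\mu/(\mu+h-1)$, and Jensen's inequality gives $\E[\ln D\mid z]\ge\ln(1+d\|z\|^2)$. This also holds when $z=0$.

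The variable $\|z\|^2$ equals $\E\|z\|^2$ times a convex combination of $\chi_1^2$ variables, and $d\,\E\|z\|^2\ge900u$. By concavity and $\Pr[\chi_1^2\ge1]\ge0.3$,
\begin{equation}\label{eq:check}
\E\ln D\ge\E\ln(1+900u\chi^2_1)\ge0.3\ln(1+900u)\ge2\min\{u,1\}.
\end{equation}
Average~\eqref{eq:learn} and~\eqref{eq:check}, take the expectation over the keys, and apply~\eqref{eq:corr}.
\end{proof}

By the inequality of arithmetic and geometric means and Jensen's inequality, the final potential has expectation at most $d\ln\E\|Z\|_F^2\le d\ln(4\rho^2)$. The same two inequalities, applied to $(AZ_0Z_0^\top A^\top)^{-1}$, show that the initial potential has expectation at least $d\ln(\rho^2/2n)$. Lemmas~\ref{lem:gap} and~\ref{lem:drift} now give
\[
0.4\,\lambda qm\le d\ln(8n).
\]
The left side is $\Omega(k\sqrt{m/d})$. Hence $d^3=\Omega(k^2m/\log^2n)$, which is the second term of Theorem~\ref{thm:lower}.

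\subsection{A faster attack for short lists}

This attack learns to cancel the columns of more keys than fit in a list. It uses projected gradient steps with one-point gradient estimates, as in~\cite{FKM}.

\paragraph{Attack description.} Now let $r=5000d$. If $r>n/2$ then $d=\Omega(km)$, and there is nothing to prove. Otherwise, choose disjoint random sets of keys $B$ and $\mathcal T$ of sizes $r$ and $21L$. For each target $i\in\mathcal T$, keep a vector $z_i$ supported on $B$, initially zero. Let $\nu^2=k/(400r)$ and $\lambda=0.3\nu/r$.

In each round, draw the planted keys uniformly from $\mathcal T$. Draw independent signs $\varsigma_a$ and a Gaussian vector $\xi$ supported on $B$, and submit
\[
v=\sum_{a=1}^q\varsigma_as_a(e_{i_a}-z_{i_a})+\nu\xi .
\]
After a learning round, replace each $z_{i_a}$ by the projection of $z_{i_a}+\lambda\varsigma_a\phi_a\xi$ on the ball of radius $1/20$.

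\paragraph{Analysis.} Property (P1) holds because $|\mathcal T|-q\ge20L$. The part of $v$ on $B$ has expected squared norm at most $(q+k)/400$. When this squared norm is at most $k/2$ and $s_1=1$, the key $i_1$ is a heavy hitter. This proves (P2).

Call a target $i$ \emph{cancellable} if $Ae_i=Az_i^*$ for some $z_i^*$ supported on $B$ with $\|z_i^*\|\le1/20$. We bound the number of other targets by the exchangeability argument of~\cite{CLMMPS}. Among the columns in $B\cup\{i\}$, the leverage score of column $i$ is $t/(1+t)$, where $t$ is the least squared norm of a solution. It is $1$ if there is no solution. The $r+1$ scores are exchangeable and sum to at most $d$. So the expected fraction of targets that are not cancellable is at most $401d/r\le0.1$.

Let $\Psi=\sum_i\|z_i^*-z_i\|^2$, summed over the cancellable targets. Initially $\Psi\le21L/400$. If $i_a$ is cancellable, its contribution to the sketch is the same as a shift of $\xi$ by $s_a\varsigma_a(z_{i_a}^*-z_{i_a})/\nu$. By~\eqref{eq:stein}, $\E[\phi_a\ip{\varsigma_a\xi}{z_{i_a}^*-z_{i_a}}]$ is $\nu$ times the difference between the probabilities of listing this key at amplitudes $1$ and $0$.

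Leaving out the other targets reduces the sum in Lemma~\ref{lem:gap} by at most $0.1m$. Projection does not increase the distance to $z_i^*$. The expected total decrease of $\Psi$ is therefore at least
\[
\frac q2\big(2\lambda\nu\cdot0.3m-\lambda^2rm\big)=0.045\,\frac{qm\nu^2}{r}=\Omega\Big(\frac{k^2m}{d^2}\Big).
\]
Since $\Psi\ge0$, we conclude that $d=\Omega(k\sqrt{m/L})$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\appendix

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}

There are at most $(2mn)^K$ ways to choose $K$ distinct keys $i_s$, a pair $(U_s,v_s)$ for each, and the sign of each error. Fix one choice. Let $u_s=\pm(v_s)_{U_s}$ according to the sign, let $\Pi_s$ be the projection on $(GU_s)^\perp$, and let $b_s=b-\dim U_s$. Almost surely $\operatorname{tr}\Pi_s=b_s$. If all the chosen errors occur, then
\begin{equation}\label{eq:event}
\|\Pi_sGu_s\|\le2\sqrt b\ \text{ for all }s,\qquad
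\Sigma:=\sum_{s=1}^K\big(\ip{Ge_{i_s}}{\Pi_sGu_s}-b_s\ip{e_{i_s}}{u_s}\big)>\eta bK .
\end{equation}
It suffices to show that~\eqref{eq:event} has probability at most $5e^{-c\eta^2bK}$. The hypothesis on $b$ then absorbs the union bound.

\paragraph{Removing the shared directions.} Put $\theta=\eta/100$, and let $V$ be the matrix with columns $u_s$. Since $\operatorname{tr}VV^\top=K$, at most $\theta^2K$ eigenvalues of $VV^\top$ exceed $\theta^{-2}$. Let $P$ be the projection on the span of $U^*$ and the corresponding eigenvectors, and let $Q=I-P$. As $r\le\theta^2K$, we have
\[
\operatorname{rank}P\le2\theta^2K,\qquad\|QV\|\le1/\theta .
\]
The matrices $GP$ and $GQ$ are independent, and $GP$ determines every $\Pi_s$. We split $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{align*}
\Sigma_1&=\sum_s\big(\ip{GPe_{i_s}}{\Pi_sGu_s}-b_s\ip{Pe_{i_s}}{u_s}\big),\\
\Sigma_2&=\sum_s\ip{GQe_{i_s}}{\Pi_sGPu_s},\\
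\Sigma_3&=\sum_s\big(\ip{GQe_{i_s}}{\Pi_sGQu_s}-b_s\ip{Qe_{i_s}}{Qu_s}\big).
\end{align*}

\paragraph{The low-rank term.} The function $\|GP\|_F$ is $1$-Lipschitz and has mean at most $\theta\sqrt{2bK}$. So it is at most $3\theta\sqrt{bK}$, except with probability $e^{-\theta^2bK}$. The keys are distinct, so in that case Cauchy--Schwarz gives, on the event~\eqref{eq:event},
\[
\Sigma_1\le2\sqrt{bK}\,\|GP\|_F+b\sqrt K\,\|P\|_F\le8\theta bK .
\]

\paragraph{The linear term.} Given $GP$, the sum $\Sigma_2$ is a centered normal variable. Because the keys are distinct, its variance is at most $\Lambda^2:=\sum_s\|\Pi_sGPu_s\|^2$. Hence
\[
\Pr\big[\Lambda\le4\sqrt{bK}\ \text{ and }\ \Sigma_2>4\theta bK\big]\le e^{-\theta^2bK/2}.
\]
On the event~\eqref{eq:event}, the triangle inequality gives $\Lambda\le2\sqrt{bK}+\|GQV\|_F$. The function $\|GQV\|_F$ is $(1/\theta)$-Lipschitz and has mean at most $\sqrt{bK}$. So it exceeds $2\sqrt{bK}$ with probability at most $e^{-\theta^2bK/2}$.

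\paragraph{The quadratic term.} Given $GP$, we may write $GQ=G'Q$ for an independent Gaussian matrix $G'$. Then $\Sigma_3$ is the centered quadratic form in the entries of $G'$ with matrix $H=(I\otimes Q)H_0$, where $H_0=\sum_s\Pi_s\otimes e_{i_s}(Qu_s)^\top$. Once more the keys are distinct, so
\[
H_0^\top H_0=\sum_s\Pi_s\otimes(Qu_s)(Qu_s)^\top\preceq I\otimes QVV^\top Q .
\]
It follows that $\|H\|_F^2\le bK$ and $\|H\|\le1/\theta$. By the Hanson--Wright inequality, $\Pr[\Sigma_3>\theta bK]\le2e^{-c\theta^2bK}$.

\medskip
Outside these four unlikely events, the first condition of~\eqref{eq:event} implies $\Sigma\le13\theta bK<\eta bK$, which contradicts the second. This proves the lemma.\qed

\end{document}
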